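# Convergence of Finite-Horizon to Infinite-Horizon Solutions Is Undecidable in Indefinite LQG Social Control with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the finite-horizon solutions of a discrete-time linear quadratic Gaussian (LQG) social control problem, with multiplicative noise and indefinite weights, approach the infinite-horizon solution. We prove that no algorithm can decide this from rational data. It is also undecidable whether some horizon yields a mean-square stabilizing gain. Both results hold for every population size $N\ge2$, with one scalar noise per agent and fixed, large state and control dimensions. They hold even when the system is stabilizable, the usual strict linear matrix inequality (LMI) is feasible, and the Riccati iterates are bounded with uniformly positive definite effective control weights. Under the first two assumptions, the terminal weights that give convergence form an open convex set. We show that this set can encode the escape problem of any polynomial map with rational coefficients. The nonconvergent instances lie on its boundary.

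## 1 Introduction

An infinite-horizon control problem is usually regarded as the limit of long finite-horizon problems. Value iteration and receding-horizon control both rely on this limit. With positive definite weights, stabilizability is enough to justify it. This paper examines the limit when the weights are indefinite and the noise is multiplicative.

### 1.1 Social control over finite and infinite horizons

Mean field social optima were studied in [2]. Exact decentralized strategies for finite populations were obtained in [3], and in [4] for discrete time and indefinite weights.

Guo, Wang and Wang [1] developed policy iteration for the latter model on both horizons, and identified the relation between the two solutions as a gap in the literature. Their comparison fixes the iteration number and lets the horizon grow. The other order of limits concerns the finite-horizon optima themselves, and is the subject of this paper.

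Convergence is classical for definite weights [5]. Without multiplicative noise, indefinite terminal weights can be tested by a Gramian condition [6]. With noise and indefinite weights, sufficient conditions are known [7, 8, 9]. For a fixed horizon, solvability of the Riccati equation is related to uniform convexity in [10]. We know of no earlier result on whether convergence can be decided.

### 1.2 Undecidability in dynamics and control

Boundedness of all products of given matrices is undecidable [11]. Moosbrugger [13] recently proved that positivity is undecidable for polynomial maps. He runs a counter machine [12] on logarithms, in a unit that is squared at every step, and we borrow this device. His orbits are unbounded, whereas we need bounded ones. We therefore combine it with the two-phase tracking of [14, 15] and a slowdown in the spirit of [16].

Smale [17] placed arbitrary dynamics on an unordered invariant hypersurface of a competitive system. Riccati maps preserve order, so this idea is relevant, as is the representation of rational functions by Schur complements [18]. Convergence requires more than such an embedding. One invariant algebraic set must carry both orbits that remain below the stabilizing solution and orbits that rise to it. Constructing this set is the main step of the paper.

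### 1.3 Contribution

Stabilizability and strict LMI feasibility are assumed throughout.

(1) We characterize the terminal weights that give convergence. They form an open convex set, and convergence is exponential (Theorem 1).

(2) For every polynomial map with rational coefficients, we construct one system with a scalar noise and a rational family of terminal weights. Escaping orbits give convergence. Trapped orbits give a permanent cost gap and no stabilizing gain (Theorem 2).

(3) We deduce that convergence, and the existence of a stabilizing horizon, are undecidable in fixed dimensions (Theorem 3). Every finite-horizon problem involved has a unique optimal control, and no pseudoinverse is needed.

### 1.4 Notations

The symbols $\succ$ and $\succeq$ denote the order on symmetric matrices. Vector inequalities are entrywise. The norm $|\cdot|$ is Euclidean, $|x|_Q^2=x^\top Qx$, and $e_i$ is the $i$-th unit vector.

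For a symmetric matrix $X$, let $X_{22}$ be the block obtained by deleting the first row and column. We write
$$\operatorname{sc}(X)=X_{11}-X_{12}X_{22}^{-1}X_{21},$$
and this notation includes the assertion $X_{22}\succ0$.

A function is *pole-free* on a set if it is a quotient of polynomials with rational coefficients whose denominator does not vanish there. Compositions of pole-free functions are pole-free. So are their divided differences in one variable, when both evaluation points lie in the set.

## 2 Problem Formulation

Consider $N$ agents with deterministic initial states and dynamics
$$x^j_{k+1}=Ax^j_k+Bu^j_k+(Cx^j_k+Du^j_k)w^j_k ,\tag{1}$$
where $x_k^j\in\mathbb R^n$, $u_k^j\in\mathbb R^m$, and the $w_k^j$ are independent standard Gaussian scalars. Each control is square integrable and adapted to the agent's own past noise. As in [1], the social cost is
$$J^T_{\rm soc}=\sum_{j=1}^N\mathbb E\Big[\sum_{k=0}^{T}|x_k^j-\Gamma x_k^{(N)}|_Q^2+\sum_{k=0}^{T-1}|u_k^j|_R^2\Big],\qquad x^{(N)}_k=\frac1N\sum_jx_k^j .$$
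For $T=\infty$, states and controls must be square summable in mean. Put
$$Q_\Gamma=\Gamma^\top Q\Gamma-Q\Gamma-\Gamma^\top Q,\qquad Q_N=Q+Q_\Gamma/N .$$

We also use the one-agent cost with a symmetric running weight $\mathcal N$ and terminal weight $G$:
$$J_T(x_0,u;G)=\mathbb E\Big[\sum_{k<T}|(x_k,u_k)|^2_{\mathcal N}+|x_T|_G^2\Big].$$
Define
$$\begin{bmatrix}L(P)&M(P)^\top\\ M(P)&\Upsilon(P)\end{bmatrix}=\mathcal N+[A\ B]^\top P[A\ B]+[C\ D]^\top P[C\ D].\tag{2}$$
Call $P$ *regular* if $\Upsilon(P)\succ0$. In that case set
$$K(P)=-\Upsilon^{-1}M,\qquad \mathcal R(P)=L-M^\top\Upsilon^{-1}M .$$
Thus $x^\top\mathcal R(P)x$ is the minimum over $u$ of the form (2). If $P$ is regular and $P'\succeq P$, then $P'$ is regular and $\mathcal R(P')\succeq\mathcal R(P)$.

Let $P_0=G$ and $P_{T+1}=\mathcal R(P_T)$. If $P_0,\dots,P_{T-1}$ are regular, then $\min_uJ_T(x,u;G)=x^\top P_Tx$, with unique minimizer $u_k=K(P_{T-1-k})x_k$. For $\mathcal N=\operatorname{diag}(Q_N,R)$ and $G=Q_N$, this recursion is the first Riccati equation of [1].

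**Lemma 1.** *Let $B=0$ and $\mathcal N=\operatorname{diag}(Q_N,R)$. Then*
$$J^T_{\rm soc}=\sum_jJ_T(x_0^j,u^j;Q_N)+c_T,$$
*where $c_T$ does not depend on the controls. If $A$ is nilpotent, then $c_T$ is constant for $n\le T\le\infty$.*

*Proof.* The agents are independent, so
$$\sum_j\mathbb E|x_k^j-\Gamma x_k^{(N)}|_Q^2=\sum_j\mathbb E|x_k^j|_{Q_N}^2+\frac1N\sum_{i\ne j}(\mathbb Ex_k^i)^\top Q_\Gamma\,\mathbb Ex_k^j .$$
Since $B=0$, we have $\mathbb Ex^j_k=A^kx_0^j$. ∎

A gain $K$ is a *stabilizer* if $u_k=Kx_k$ makes (1) exponentially stable in mean square.

**Assumption 1.** A stabilizer exists, and there is a regular $\tilde P$ with $\mathcal R(\tilde P)\succ\tilde P$.

The second condition is the first strict LMI assumed in [1]. The other LMI there is then automatically feasible if $B=0$ and $A$ is nilpotent. Indeed, its extra unknown $S$ enters only through the term $A^\top SA-S$ in the leading block, and this term can be any multiple of $I$.

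**Lemma 2.** *Let $Z$ be regular. Replace $A$, $C$ and $\mathcal N$ by*
$$A+BK(Z),\qquad C+DK(Z),\qquad \operatorname{diag}\big(\mathcal R(Z)-Z,\ \Upsilon(Z)\big).$$
*The new data satisfy*
$$\hat\Upsilon(P)=\Upsilon(Z+P),\quad \hat{\mathcal R}(P)=\mathcal R(Z+P)-Z,\quad \hat K(P)=K(Z+P)-K(Z).$$
*Corresponding closed loops coincide, and Assumption 1 is preserved.*

*Proof.* Evaluate the form (2) at $Z+P$, substitute $u=K(Z)x+\hat u$, and subtract $x^\top Zx$. ∎

We use the following classical fact [5]. For a stabilizable system with positive definite state and control weights, the algebraic Riccati equation has a positive definite solution whose gain is a stabilizer.

Apply Lemma 2 with $Z=\tilde P$. It follows that $\mathcal R$ has a regular fixed point $P^*\succ\tilde P$ such that $K^*=K(P^*)$ is a stabilizer. By completion of squares, $x^\top P^*x$ is the infinite-horizon optimal cost. Define
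$$\mathcal D=\{G:\ \text{every }P_T\text{ is regular and }P_T\to P^*\}.$$

**Problem 1.** Characterize $\mathcal D$.

**Problem 2.** Given rational data satisfying Assumption 1, decide whether $G\in\mathcal D$, and whether some $K(P_T)$ is a stabilizer.

## 3 Main results for Problem 1

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) $G\in\mathcal D$.*

*(ii) For some $T$, the matrices $P_0,\dots,P_{T-1}$ are regular and $P_T\succ\tilde P$.*

*(iii) There is $\epsilon>0$ such that, for all $T$ and $u$,*
$$J_T(0,u;G)\ge\epsilon\,\mathbb E\Big[\sum_{k<T}|u_k|^2+|x_T|^2\Big].$$

*In this case $P_T\to P^*$ and $K(P_T)\to K^*$ exponentially. The set $\mathcal D$ is open and convex.*

*Proof.* (i) implies (ii) because $P^*\succ\tilde P$.

Assume (ii). Subtract $\epsilon I$ from $G$ and from the control block of $\mathcal N$. For small $\epsilon$, both (ii) and the condition on $\tilde P$ remain true. By monotonicity, all later perturbed iterates dominate $\tilde P$ and are regular. Hence the perturbed optimal cost at $x_0=0$ is zero for every horizon. This is (iii).

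Assume (iii), and suppose that $P_0,\dots,P_{T-1}$ are regular. On horizon $T+1$, start from zero, apply a deterministic $u_0$, and continue optimally. The cost is $u_0^\top\Upsilon(P_T)u_0\ge\epsilon|u_0|^2$. By induction, every iterate is regular.

Put $\Delta=G-P^*$ and $v_k=u_k-K^*x_k$. Completion of squares gives
$$J_T(x,u;G)-x^\top P^*x=\mathbb E\Big[\sum_{k<T}|v_k|^2_{\Upsilon(P^*)}+|x_T|^2_\Delta\Big].\tag{3}$$
Write $x_k=x_k^\circ+x_k^v$, where $x^\circ$ is the closed-loop response to $x$ and $x^v$ is the response to $v$ from zero. Apply (3) and (iii) to $x^v$. The right side of (3) is then at least
$$\mathbb E\big[|x_T^\circ|_\Delta^2+2(x_T^\circ)^\top\Delta x_T^v+\epsilon|x_T^v|^2\big]\ge-\big(\|\Delta\|+\|\Delta\|^2/\epsilon\big)\mathbb E|x_T^\circ|^2 .$$
For $v=0$ it is at most $\|\Delta\|\,\mathbb E|x_T^\circ|^2$. Since $K^*$ is a stabilizer, $P_T\to P^*$ exponentially. The gains converge exponentially because $K(\cdot)$ is smooth at $P^*$.

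Finally, (ii) is an open condition on $G$, and (iii) is a convex one. ∎

**Remark 1.** Without noise, membership in $\mathcal D$ is decidable. Let $C=D=0$, $A_*=A+BK^*$, and
$$\mathcal G=\sum_{k\ge0}A_*^kB\,\Upsilon(P^*)^{-1}B^\top (A_*^\top)^k.$$
By (3), condition (iii) says that every eigenvalue of $\mathcal G(P^*-G)$ is less than one; compare [6]. For rational data, this is a comparison of real algebraic numbers.

## 4 Main results for Problem 2

Let $f:\mathbb R^d\to\mathbb R^d$ be a polynomial map with rational coefficients. A point $x$ of the closed unit ball is *trapped* if $|f^k(x)|\le1$ for all $k$. It *escapes* if $|f^k(x)|>2$ for some $k$.

We consider three properties of a Riccati orbit.

- **(U)** $\Upsilon(P_T)\succeq\delta I$ and $\|P_T\|\le c$ for all $T$.
- **(I)** $P_T\to P^*$ and $K(P_T)\to K^*$ exponentially. In particular, $K(P_T)$ is a stabilizer for all large $T$.
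- **(II)** For every $T$, we have $(P_T)_{11}\le P^*_{11}-1$, and $K(P_T)$ is not a stabilizer.

**Theorem 2.** *For every such $f$ there exist:*

- *a stabilizable system (1) with rational coefficients, $B=0$ and $A$ nilpotent;*
- *a rational running weight $\mathcal N\succ0$ without cross term, and constants $\delta,c>0$;*
- *a pole-free map $x\mapsto G(x)$ from the unit ball to terminal weights.*

*The orbit of every $G(x)$ satisfies (U). It satisfies (I) if $x$ escapes, and (II) if $x$ is trapped.*

**Theorem 3.**

*(a) There are a fixed stabilizable system and a fixed positive definite running weight, both rational, and a computable sequence of rational terminal weights with the following properties. Each orbit satisfies (U), with common constants, and one of (I) and (II). No algorithm decides which.*

*(b) For every $N\ge2$, the same holds for a computable sequence of rational social control problems of fixed dimensions, with $G=Q_N$. These problems satisfy Assumption 1 and have $\Gamma=I$, $R\succ0$, $B=0$ and $A$ nilpotent.*

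Sections 4.1–4.3 prove Theorem 2. Sections 4.4 and 4.5 prove Theorem 3.

### 4.1 Rational functions as Schur complements

For $\xi\in\mathbb R^a$, put
$$\zeta(\xi)=\frac{2(\xi,-|\xi|^2)}{1+|\xi|^2}\in\mathbb R^{a+1}.$$

**Lemma 3.** *Let $\Omega\subset\mathbb R^a$ and $\Pi$ be compact, and let $g(\xi,\pi)$ be pole-free on $\Omega\times\Pi$. There are symmetric matrices $M_j(\pi)$, polynomial in $\pi$ with rational coefficients, such that on $\Omega\times\Pi$*
$$g=\operatorname{sc}\Big(M_0+\sum_{j=1}^{a+1}\zeta_j(\xi)M_j\Big).$$

*Proof.* The vector $z=\zeta(\xi)+e_{a+1}$ has norm one, and $\xi_i=z_i/(1+z_{a+1})$. Hence $g=g_1/g_2$, where $g_1,g_2$ are polynomials in $(z,\pi)$ and $g_2>0$ on the set considered. Take a rational $c>\sup g$ and put $g_3=cg_2-g_1>0$. Then
$$g=\operatorname{sc}\begin{bmatrix}c&g_3\\ g_3&g_2g_3\end{bmatrix}.$$

It remains to lower the degree in $z$. Let $F$ be a symmetric matrix polynomial of degree at most $2l$. Put
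$$V=(1,z,z^{\otimes2},\dots,z^{\otimes l})\otimes I,$$
so that $V^\top V=(l+1)I$. We can write $F=V^\top H(\pi)V$ with $H$ symmetric. Choose a rational $c'$ such that $H'=c'I-H\succ0$ on $\Pi$. The matrix
$$\begin{bmatrix}c'(l+1)I&V^\top H'\\ H'V&H'\end{bmatrix}$$
has degree at most $l$ in $z$. Eliminating its positive definite block $H'$ leaves $F$, so it has the same value of $\operatorname{sc}$ as $F$. Repeating this step gives a matrix that is affine in $z$, and hence in $\zeta$. ∎

### 4.2 A monotone recursion that detects escape

A *positive pencil* is an expression $\Lambda(p)=\Lambda_0+\sum_{j=1}^\nu p_j\Lambda_j$ with rational symmetric coefficients and $\Lambda_j\succeq0$ for $j\ge1$.

**Lemma 4.** *Let $\nu=2d+8$. There are positive pencils $\Lambda^1,\dots,\Lambda^\nu$, rationals $q_i$, a rational vector $\tilde p$, a compact set $\mathcal K\subset\mathbb R^\nu$, and a pole-free map $p^0$ from the unit ball to $\mathcal K$ with the following properties. Put*
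$$W_i(p)=\operatorname{sc}\Lambda^i(p),\qquad \rho_i(p)=q_i-1/W_i(p).$$

*(a) $\Lambda^i(p)\succ0$ on $\mathcal K\cup\{\tilde p\}$. Moreover, $\rho(\mathcal K)\subset\mathcal K$, $\rho(\tilde p)>\tilde p$, and $\Lambda^1_1\succeq e_1e_1^\top$.*

*(b) If $x$ escapes, then $\rho^k(p^0(x))>\tilde p$ for all large $k$.*

*(c) If $x$ is trapped, then every $p=\rho^k(p^0(x))$ satisfies $p_1\le\tilde p_1-1$ and $W_1(p)\le1/2$.*

The idea is to attach a scalar $t$ to $f$, which stays above $1/2$ on trapped orbits and falls to order $\varepsilon$ after an escape. A common offset proportional to $\varepsilon/t$ is added to every coordinate of $p$. This offset is negligible in the first case and large in the second. The work lies in realizing these dynamics exactly by positive pencils.

*Proof.* **Step 1: auxiliary dynamics.** Choose $l\ge1$ with $\deg f\le2l$. For $y=(y_0,y')\in\mathbb R^{1+d}$, define
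$$Y(y)=25^4\,6^l\,\frac{y_0^{2l}\big(1,f(y'/y_0)\big)}{(1+|y|^2)^l},\qquad \theta(y)=\frac{|y'|^{14}}{8(1+y_0^{14})}.$$
Both are pole-free everywhere, and $\bar Y=\sup|Y|$ is finite. If $y_0\ge1$ and $x=y'/y_0$, then
$$|x|\le2\Rightarrow Y_0\ge25^4,\qquad |x|\le1\Rightarrow\theta\le\tfrac18,\qquad |x|>2\Rightarrow\theta\ge1024.\tag{4}$$

Let $\xi=(t,y)$. For now, treat $\pi=(\lambda,b,\varepsilon)$ as three independent parameters. Put
$$\omega=t+b,\qquad \chi=\omega Y(y),\qquad v=\frac{8t(\lambda+t)}{1+8t(\lambda+t)(1+\omega\theta(y))},$$
and define
$$\xi^+=(t^+,y^+)=(\varepsilon+v)\,(1,v^2\chi).\tag{5}$$
For $t>0$ we have
$$\frac1v=1+\omega\theta(y)+\frac1{8t(\lambda+t)}.\tag{6}$$

Set
$$\Pi=[0,\pi_0]^3,\qquad \Omega=[-\pi_0,2]\times\{|y|\le2+6\bar Y\}.$$
Fix $0<\pi_0\le1/100$ so small that the denominator of $v$ is at least $1/2$ on $\Omega\times\Pi$. This is possible because it is at least one for $t\ge0$, and is $1+O(\pi_0^2)$ for $t<0$. Then $(v,\chi)$ is pole-free, with values in
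$$\mathcal B=[-1,1]\times\{|\chi|\le3\bar Y\}.$$
For $\varepsilon>0$, the compact set $\Sigma=\Omega\cap\{t\ge\varepsilon\}$ is invariant under (5), since $0<v<1$ there.

Start at $\xi_0=(1,(1,x))$, with $|x|\le1$. By (4), a step from $y_0\ge1$ and $|y'/y_0|\le2$ preserves $y_0\ge1$ and applies $f$ to $y'/y_0$, provided that $v,\omega\ge1/25$.

Suppose that $x$ is trapped. If $t\ge1/2$ and $\theta\le1/8$, then (6) gives $1/v\le1+3/8+1/2<2$. By induction,
$$t_k\ge\tfrac12,\qquad v_k\ge\tfrac12\qquad\text{for all }k.\tag{7}$$

Suppose that $x$ escapes and that $t_k>1/20$ for all $k$. Then $v_k=t_{k+1}-\varepsilon>1/25$ and $\omega_k>1/20$. So the simulation of $f$ is valid up to the first $k$ with $|f^k(x)|>2$. At that time $1/v_k\ge1024/20>25$, a contradiction.

Thus an escaping orbit reaches $t\le1/20$. In that region,
$$t^+\le\varepsilon+8t(\lambda+t)\le\varepsilon+t/2\le1/20 .$$
Consequently, if $x$ escapes, then
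$$t_k\le3\varepsilon\qquad\text{for all large }k.\tag{8}$$

**Step 2: encoding.** For a constant $S$ to be fixed, put $s=S\varepsilon/t$ and $r=(t+b)/t$. Define
$$p(\xi)=\big(s,\ s+t,\ (s\pm r\zeta_j(\xi))_{j=1}^{d+3}\big)\in\mathbb R^\nu .$$
Then
$$p_i(\xi^+)=\frac{S\varepsilon}{\varepsilon+v}+\tau_i(v,\chi,\pi),$$
where $\tau_1=0$ and no $\tau_i$ depends on $S$. For a scalar $a$ and a vector $\eta$,
$$\frac{\zeta(a\eta)}a=\frac{2(\eta,-a|\eta|^2)}{1+a^2|\eta|^2}.$$
Hence each $\tau_i$ is pole-free everywhere, and it depends on $\chi$ only through $v^2\chi$. We may therefore write
$$\tau_i=\alpha_i(\pi)+v\,m_i(v,\chi,\pi),$$
where $m_i$ is pole-free and $m_i|_{v=0}$ does not depend on $\chi$.

Fix an integer $S\ge24$ such that $|\tau_i|\le S/24$ and $|(\varepsilon+v)m_i|\le S/2$ on $\mathcal B\times\Pi$. Put
$$q_i=S+\alpha_i,\qquad \Psi_i=\frac1{S-(\varepsilon+v)m_i},\qquad \psi_i(\pi)=\Psi_i|_{v=0}\ge\frac2{3S}.$$
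On $\Sigma$, a direct calculation gives
$$p_i(\xi^+)=q_i-\frac1{\hat W_i(\xi)},\qquad \hat W_i=\Big(1+\frac\varepsilon v\Big)\Psi_i>0.\tag{9}$$
We must represent $\hat W_i$ by a positive pencil in $p(\xi)$.

By (6),
$$\hat W_i=\frac{\varepsilon\psi_i}{8t(\lambda+t)}+\Xi_i,\qquad \Xi_i=\Psi_i+\varepsilon\frac{\Psi_i-\psi_i}{v}+\varepsilon\psi_i(1+\omega\theta).\tag{10}$$
The function $\Xi_i$ is pole-free on all of $\Omega\times\Pi$. At $t=-b$ we have $\omega=0$ and $\chi=0$, and $v$ does not depend on $y$. Hence
$$\Xi_i=c_i(\pi)+\omega\,\hat\Xi_i(\xi,\pi),\tag{11}$$
with $c_i$ and $\hat\Xi_i$ pole-free.

**Step 3: two positive pencils.** Apply Lemma 3 to $g_i=1+t\hat\Xi_i$, obtaining matrices $M^i_j(\pi)$. At $\xi=0$ we have $g_i=1$ and $\zeta=0$, so $M_0^i\succ0$. By compactness, there is a positive integer $\kappa$ such that
$$M_j^{i,\pm}=\frac12\Big(\frac{\kappa}{d+3}M_0^i\pm M^i_j\Big)\succeq0$$
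for all $i$, all $j\ge1$ and all $\pi\in\Pi$. In particular, $\kappa$ does not depend on $(\lambda,b,\varepsilon)$.

From now on take $\lambda,\varepsilon>0$ and impose $b=\kappa S\varepsilon$. Then $r=1+\kappa s$ and $rt=\omega$. The left side of
$$M_0^i+\sum_{j,\pm}(s\pm r\zeta_j)M_j^{i,\pm}=r\Big(M_0^i+\sum_j\zeta_jM_j^i\Big)$$
is a positive pencil $\Theta^i$ evaluated at $p(\xi)$. Therefore
$$\operatorname{sc}\Theta^i(p(\xi))=rg_i=1+\kappa s+\omega\hat\Xi_i.\tag{12}$$

The second positive pencil is
$$\Theta^0(p)=\begin{bmatrix}4p_1/\lambda^2&1+2p_1/\lambda\\ 1+2p_1/\lambda&\lambda+2S\varepsilon/\lambda+p_1+p_2\end{bmatrix}.$$
Since $st=S\varepsilon$, its lower right entry at $p(\xi)$ equals $(\lambda+t)(1+2s/\lambda)>0$. Using
$$\frac{s}{\lambda+t}=\frac1\lambda\Big(s-\frac{S\varepsilon}{\lambda+t}\Big),\tag{13}$$
we obtain
$$\operatorname{sc}\Theta^0(p(\xi))=\frac{2s}{\lambda^2}-\frac{1-2S\varepsilon/\lambda^2}{\lambda+t}.\tag{14}$$

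**Step 4: choice of constants.** The first term of $\hat W_i$ in (10) equals $\psi_is/(8S(\lambda+t))$. Combining (10)–(14) gives
$$\hat W_i=(c_i-1)+\gamma_is+\operatorname{sc}\Theta^i(p(\xi))+\mu_i\operatorname{sc}\Theta^0(p(\xi)),\tag{15}$$
where
$$\mu_i=\frac{\varepsilon\psi_i}{8\lambda(1-2S\varepsilon/\lambda^2)},\qquad \gamma_i=\frac{\psi_i}{8\lambda S}-\kappa-\frac{2\mu_i}{\lambda^2}.$$

Let $\bar c=\max_i\sup_\Pi|c_i|$. First choose a rational $\lambda\in(0,\pi_0]$ with
$$\frac1{12\lambda S^2}\ge\kappa+\bar c+2 .$$
Then choose a rational $\varepsilon>0$ so small that
$$\kappa S\varepsilon\le\pi_0,\qquad 2S\varepsilon/\lambda^2\le1/2,\qquad 2\mu_i/\lambda^2\le1 .$$
These choices give $\mu_i>0$ and $\gamma_i\ge\bar c+1$.

Add the quadratic forms of $\Theta^i$, of $\mu_i\Theta^0$, and of the $1\times1$ pencil $c_i-1+\gamma_ip_1$. Let them share their first variable and keep all other variables separate. The result is a positive pencil $\Lambda^i$, and its Schur complement is the sum of the three Schur complements.

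By (15), $W_i(p(\xi))=\hat W_i(\xi)>0$ on $\Sigma$. So $\Lambda^i(p(\xi))\succ0$, and (9) gives
$$\rho(p(\xi))=p(\xi^+).$$

**Step 5: verification.** Take $\mathcal K=p(\Sigma)$, $p^0(x)=p(\xi_0)$ and $\tilde p=(S/4,\dots,S/4)$. We have
$$\Theta^i(\tilde p)=(1+\kappa S/4)M_0^i,\qquad \operatorname{sc}\Theta^0(\tilde p)\ge\frac{S/2-\lambda}{\lambda^2}>0 .$$
Since $\operatorname{sc}M_0^i=1$, it follows that $W_i(\tilde p)\ge c_i+\gamma_i\ge1$. Thus $\Lambda^i(\tilde p)\succ0$ and
$$\rho_i(\tilde p)\ge S-S/24-1>S/4.$$
Also $\Lambda_1^1\succeq\gamma_1e_1e_1^\top$. This proves (a).

If $x$ escapes, (8) gives $p_i(\xi_k)\ge S/3-S/24>S/4$ for large $k$. This proves (b).

If $x$ is trapped, (7) gives $p_1(\xi_k)\le2S\varepsilon\le1$ and $W_1=(1+\varepsilon/v_k)/S\le1/2$. This proves (c). ∎

### 4.3 Realization with one scalar noise

*Proof of Theorem 2.* Let $u$ consist of blocks $u_{[1]},\dots,u_{[\nu]}$, where $u_{[i]}$ has the size of $\Lambda^i$. A positive semidefinite rational form is a sum of squares of rational linear forms. So there are rational vectors $d_1,\dots,d_L$ and indices $j(1),\dots,j(L)$ such that
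$$\sum_iu_{[i]}^\top\Lambda^i_ju_{[i]}=\sum_{l:\,j(l)=j}(d_l^\top u)^2,\qquad 1\le j\le\nu .$$

The state has layers $x^{(0)}\in\mathbb R^\nu$ and $x^{(1)},\dots,x^{(L+1)}\in\mathbb R^L$. Let $E_a=e_ae_a^\top$, and let $F$ be the $\nu\times L$ matrix whose $l$-th column is $e_{j(l)}$. The dynamics are
$$\begin{aligned}x^{(1)}_{k+1}&=w_k\,(d_l^\top u_k)_{l=1}^L,\\ x^{(a+1)}_{k+1}&=(I-E_a+w_kE_a)\,x_k^{(a)},\qquad 1\le a\le L,\\ x^{(0)}_{k+1}&=Fx_k^{(L+1)} .\end{aligned}$$
Here $B=0$, $A$ is nilpotent, and the zero gain is a stabilizer. Take the running cost
$$\sum_i\Big[q_i(x_i^{(0)})^2-2x_i^{(0)}e_1^\top u_{[i]}+u_{[i]}^\top\Lambda_0^iu_{[i]}\Big].$$

*The Riccati orbit.* Put $\mathcal E_a(X)=(I-E_a)X(I-E_a)+E_aXE_a$. This map erases the off-diagonal entries in row and column $a$. If $P$ is block diagonal over the layers and regular, then $\mathcal R(P)$ is block diagonal, with
$$\mathcal R(P)^{(a)}=\mathcal E_a(P^{(a+1)})\quad(1\le a\le L),\qquad \mathcal R(P)^{(L+1)}=F^\top P^{(0)}F .$$
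If $P$ is block diagonal with $P^{(1)}=\operatorname{diag}(p_{j(l)})_l$, then $\Upsilon(P)=\bigoplus_i\Lambda^i(p)$. When this is positive definite, the minimizing control and the new zeroth block are
$$u_{[i]}=x_i^{(0)}\Lambda^i(p)^{-1}e_1,\qquad \mathcal R(P)^{(0)}=\operatorname{diag}\rho(p).\tag{16}$$

Define order-preserving linear maps by
$$Z_0(p)=\operatorname{diag}p,\qquad Z_{L+1}(p)=F^\top Z_0(p)F,\qquad Z_a=\mathcal E_a\circ Z_{a+1}\quad(1\le a\le L).$$
Then $Z_1(p)=\operatorname{diag}(p_{j(l)})_l$. Set
$$G(x)=\bigoplus_{a=0}^{L+1}Z_a(p^0(x)),\qquad p^{[T]}=\rho^{\lceil T/(L+2)\rceil}(p^0(x))\quad(T\ge-L-1).$$
Induction on $T$ gives
$$P_T^{(0)}=Z_0(p^{[T]}),\qquad P_T^{(a)}=Z_a(p^{[T-L-2+a]})\quad(1\le a\le L+1).\tag{17}$$
All these vectors lie in the compact set $\mathcal K$. So (U) holds, with constants independent of $x$.

*Assumption 1.* For a small rational $\eta>0$, let $\tilde P$ have blocks
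$$\tilde P^{(0)}=Z_0(\tilde p),\qquad \tilde P^{(a)}=Z_a(\tilde p)-(L+2-a)\eta I\quad(1\le a\le L+1).$$
It is regular by Lemma 4(a) and continuity. On each layer $a\ge1$, the difference $\mathcal R(\tilde P)-\tilde P$ equals $\eta I$. On layer zero it tends to $\operatorname{diag}(\rho(\tilde p)-\tilde p)\succ0$ as $\eta\to0$. Thus Assumption 1 holds.

*Escaping points.* By Lemma 4(b) and (17), $P_T\succ\tilde P$ for large $T$. Theorem 1 gives (I).

*Trapped points.* By Lemma 4(c), $(P_T)_{11}\le\tilde P_{11}-1<P^*_{11}-1$.

Fix $T$, and apply the constant gain $K(P_T)$ from the state $e_1$. By (16), only the block $u_{[1]}$ of the first control $u$ is nonzero, and its first entry is $1/W_1\ge2$. After $L+2$ steps the state is back in layer zero, with entries
$$\sum_{l:\,j(l)=j}(d_l^\top u)\,w_0w_l,\qquad 1\le j\le\nu .$$
The products $w_0w_l$ are orthonormal. So the second-moment matrix is diagonal, with first entry $u_{[1]}^\top\Lambda^1_1u_{[1]}\ge4$. It therefore dominates $4e_1e_1^\top$.

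The closed-loop second-moment map is linear and order preserving. After $k(L+2)$ steps, the second moment thus dominates $4^ke_1e_1^\top$. This proves (II).

Finally, apply Lemma 2 with $Z=\tilde P$, and replace $G(x)$ by $G(x)-\tilde P$. The running weight becomes positive definite without cross term. Properties (U), (I) and (II) are preserved, after enlarging $c$. ∎

### 4.4 An undecidable escape problem

A two-counter machine has a finite set of states $q$ and counters $n_1,n_2\in\{0,1,\dots\}$. From $q$ and the tests $\beta_i=\min(n_i,1)$, it determines its next state and increments $\delta_i(q,\beta)\in\{-1,0,1\}$. A zero counter is never decreased, and the halting state $H$ is absorbing.

By Minsky's theorem [12], there is one machine for which it is undecidable, given $n_0$, whether $H$ is reached from $(q_0,n_0,0)$, where $q_0\neq H$. Fix this machine.

**Lemma 5.** *There are one polynomial map $f$ with rational coefficients and computable rational points $x(n_0)$ of the unit ball with the following property. The point $x(n_0)$ escapes if the machine halts on $n_0$, and is trapped otherwise.*

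*Proof.* Symbols in this proof are local, and $\|\cdot\|$ is the maximum norm.

**Step 1: a simulation that tolerates bounded errors.** Let $a=(\sigma,a_1,a_2,(a_q)_q)$. Put $[y]=\min\{\sigma,\max\{0,3y-\sigma\}\}$, and
$$z_i^1=[a_i],\qquad z_i^0=\sigma-[a_i],\qquad m_{q,\beta}=\min\{[a_q],z_1^{\beta_1},z_2^{\beta_2}\}.$$
Define $\psi$ by
$$\psi_\sigma=2\sigma,\qquad \psi_i=2a_i+2\sum_{q,\beta}\delta_i(q,\beta)m_{q,\beta},\qquad \psi_{q'}=2\sum_{(q,\beta)\to q'}m_{q,\beta}.$$
It satisfies $\psi(0)=0$ and has an integer Lipschitz constant $\ell\ge2$.

Let $c^t=(1,n_1(t),n_2(t),e_{q(t)})$ describe the true computation. Suppose that
$$a^0=\sigma^0c^0,\qquad \sigma^0\ge E+3E(n_0+4),\qquad \|a^{t+1}-\psi(a^t)\|\le E\tag{18}$$
for some $E>0$. Then $\sigma^t\ge2^t(\sigma^0-E)$. We claim that
$$\|a^t/\sigma^t-c^t\|\le\sum_{i<t}\frac{E(n_0+i+3)}{\sigma^{i+1}}\le\frac13 .$$
The second inequality follows from $\sum_{i\ge0}(n_0+i+3)2^{-i-1}=n_0+4$.

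If the first inequality holds at $t$, all roundings $[\cdot]$ are exact. So $\psi(a^t)/(2\sigma^t)$ equals $c^{t+1}$, except that the counters keep their previous errors. Its entries have modulus at most $n_0+t+2$. By (18), it differs from $a^{t+1}/\sigma^{t+1}$ by at most $E(n_0+t+3)/\sigma^{t+1}$. The claim follows by induction.

Thus, under (18), $\psi_H(a^t)=0$ for all $t$ if the machine does not halt, and $a_H^t\to\infty$ if it does.

**Step 2: the polynomial map.** In the formula for $\psi$, replace sums by products, differences by quotients, and $0$ by $1$. Replace $\max(y,z)$ by $y+z$, and $\min(y,z)$ by $(y^{-1}+z^{-1})^{-1}$. This gives a rational map $\Phi$ without subtractions. Each replacement of a maximum or minimum changes the logarithm by at most $\log2$. Hence there is an integer $E_0$ with
$$\|\log\Phi(\exp a)-\psi(a)\|\le E_0\qquad\text{for all }a .$$

Use two vectors $X,Y$ with entries in $(0,1)$. Their log-odds are $a_i=\log\frac{X_i}{1-X_i}$ and $b_i=\log\frac{Y_i}{1-Y_i}$. The functions
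$$U_i=\tanh\frac{b_i-a_i}2,\qquad V_i=\tanh\frac{\log\Phi_i(\exp a)-b_i}2$$
are rational in $(X,Y)$. They have a common polynomial denominator $\Delta$ with $0<\Delta\le1$ on the open cube.

Add a clock $Z=Z_1+\mathrm iZ_2$ and a scalar $\eta$. Put
$$g_1=\frac1{\eta^2+Z_1^2},\qquad g_2=\frac1{\eta^2+Z_2^2},\qquad h=\frac{\eta^2\Delta}{50\,g_1g_2}.$$
The following map is polynomial:
$$\begin{aligned}X_i^+&=X_i+hg_1U_iX_i(1-X_i),&\qquad Z^+&=(1+\mathrm ih)Z,\\ Y_i^+&=Y_i+hg_2V_iY_i(1-Y_i),& \eta^+&=(1-h)^\ell\eta .\end{aligned}\tag{19}$$

Let $E=E_0+4\ell+8$. Start with $a=b=a^0$ as in (18), taking $\sigma^0$ to be an integer multiple of $\log2$. Start also with $Z=1-\mathrm i$ and a rational $\eta_0$ such that
$$0<\eta_0\le\frac1{10(\ell+1)(\|a^0\|+E)} .$$
This initial point is rational and computable from $n_0$.

While $|Z|^2\le4$ and $X,Y$ are in the open cube, we have $0<h\le\eta^2/2$, $hg_i\le1/2$ and $h^2\le\eta-\eta^+$. So $X,Y$ remain in the open cube, $\sum h^2\le\eta_0\le1/10$, and $2\le|Z|^2\le2e^{1/10}<4$. By induction these bounds always hold.

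For $|y|\le1/2$, the update $X^+=X+yX(1-X)$ changes the log-odds by
$$\int_{1-yX}^{1+y(1-X)}\frac{dz}z=\vartheta y,\qquad \tfrac23\le\vartheta\le2.\tag{20}$$
Moreover, $\sum h=\infty$. Otherwise $\eta$ would be bounded away from zero, and (20) would bound all log-odds. Then $h$ would be bounded away from zero, a contradiction.

**Step 3: the clock.** The angle $\varphi$ of $Z$ starts at $-\pi/4$ and increases by $\arctan h$ at each step. Phase $j$ consists of the steps with $\varphi-j\pi/2\in[-\pi/4,\pi/4)$. Each phase is finite, and the sum of $h$ over it is at most $2$.

In an even phase $g_1\le1$, so $a$ moves by at most $4$; call $b$ and $g_2$ *active*. In an odd phase $g_2\le1$, so $b$ moves by at most $4$; call $a$ and $g_1$ active.

Let $\eta_j$ be the value of $\eta$ at the start of phase $j$. Then
$$\eta_j\le\eta_0e^{-\ell j\pi/2}\le\eta_0\ell^{-j}.$$
When $|\varphi-j\pi/2|\le\eta_j$, the active gate is at least $1/(5\eta_j^2)$. Angle increments in this phase are at most $\eta_j^2/2$, so the sum of $h$ over these steps is at least $\eta_j$. Hence
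$$\sum_{\text{phase }j}h\,g_{\rm active}\ge\frac1{5\eta_j}.\tag{21}$$

**Step 4: tracking.** Let $a^\circ,b^\circ$ be the values at the start of a phase. In an even phase, the target $\log\Phi_i(\exp a)$ of $b_i$ stays in the interval $I_i$ of radius $E_0+4\ell$ about $\psi_i(a^\circ)$. In an odd phase, the target $b_i$ of $a_i$ stays in the interval $I_i$ of radius $4$ about $b_i^\circ$.

By (20), an active coordinate moves toward its target without passing it. It therefore stays in the convex hull of its starting value and $I_i$, and its distance to $I_i$ never increases. If that distance exceeds $2$, it decreases by at least $\frac23\tanh(1)\,hg_{\rm active}\ge hg_{\rm active}/2$.

Let $B_j=E+\max(\|a^\circ\|,\|b^\circ\|)$ for phase $j$. The preceding bounds give $B_{j+1}\le\ell B_j$. So the initial distance to $I_i$ is at most
$$(\ell+1)\ell^jB_0\le\frac1{10\eta_j}.$$
By (21), each active coordinate ends the phase within $2$ of $I_i$.

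Let $a^t$ be the value of $a$ at the start of phase $2t$. We obtain
$$\|a^{t+1}-\psi(a^t)\|\le(E_0+4\ell+2)+(4+2)=E .$$
Thus Step 1 applies. If the machine halts, then $\sup X_H=1$. If it does not, the convex hull property gives $a_H\le E+4$ at every step. In that case $X_H\le\bar X=(1+e^{-E-4})^{-1}<1$.

Choose an integer $r$ with $3\bar X^r\le1/2$. Append to (19) a coordinate with initial value $0$ and update $3X_H^r$. Rescale the other coordinates by a fixed rational factor so that their joint Euclidean norm is always at most $1/2$. The resulting map $f$ does not depend on $n_0$ and has the required property. ∎

### 4.5 Undecidability

*Proof of Theorem 3.* Apply Theorem 2 to the map of Lemma 5. The weights $G(x(n_0))$ are rational and computable. They satisfy (I) if the machine halts on $n_0$, and (II) otherwise. This proves (a).

For (b), apply Lemma 2 with $Z=G=G(x(n_0))$. Use the resulting system, and put
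$$\Gamma=I,\qquad R=\Upsilon(G),\qquad Q=\frac N{N-1}\big(\mathcal R(G)-G\big).$$
Then $Q_N=\mathcal R(G)-G$. The new orbit from the terminal weight $Q_N$ is $P_{T+1}-G$, and the new stabilizing solution is $P^*-G$. So Assumption 1, (U), (I) and (II) carry over, with $2c$ in place of $c$. Since $B=0$, the matrix $A$ is unchanged. By Lemma 1, this orbit gives the decentralized social optima. ∎

**Remark 2.** In case (II) of part (b), let every agent start at $e_1$. For every $T\ge n$, the optimal social cost is then at least $N$ below the infinite-horizon optimum. Receding-horizon control fails to stabilize for every choice of horizon.

**Remark 3.** Finite-horizon learning needs no initial stabilizer [1], so one might increase the horizon until it supplies one. Whether a given rational gain is a stabilizer is decidable. Theorem 3 therefore shows that no computable function of the data bounds the first successful horizon, when one exists. This holds even if the model is known exactly.

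**Remark 4.** The nonconvergent weights lie on the boundary of $\mathcal D$. Indeed, (U) gives $J_T(0,u;G)\ge0$, so every proper convex combination of $G$ with a point of $\mathcal D$ satisfies Theorem 1(iii). Thus Theorem 3 concerns exact data. It does not exclude tests that allow a tolerance.

## 5 Examples

### 5.1 Nonconvergence with two states

Failure of convergence under Assumption 1 and (U) can be checked by hand. Take $\mathcal N=\operatorname{diag}(1,1,\tfrac12)$ and
$$A=\tfrac12I,\qquad B=e_1,\qquad C=\tfrac12\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad D=-e_2 .$$
Then $P^*=2I$ and $K^*=0$. For
$$G_\phi=\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix},$$
formula (2) gives $L=I$, $M=(\cos\phi,\sin\phi)$ and $\Upsilon=\tfrac12$. Hence
$$\mathcal R(G_\phi)=G_{2\phi+\pi},\qquad K(G_\phi)=-2(\cos\phi,\sin\phi).$$
The optimal gain has norm $2$ at every horizon, although $K^*=0$.

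### 5.2 The Mandelbrot set

Identify $\mathbb C^2$ with $\mathbb R^4$, and let $f(z,a)=(3z^2+a,a)$. For $|\gamma|\le3$, the point $(0,\gamma/3)$ is trapped if $\gamma$ belongs to the Mandelbrot set $\mathcal M$, and escapes otherwise. Theorem 2 gives a fixed system with positive definite running weights such that
$$G(0,\gamma/3)\in\mathcal D\iff\gamma\notin\mathcal M .$$
The set $\mathcal M$ is not semialgebraic, because its interior has infinitely many components. Since $G$ is rational, the open convex set $\mathcal D$ is not semialgebraic either. In particular, no finite system of LMIs describes it, even with auxiliary variables and arbitrary real coefficients.

## 6 Conclusion

Under stabilizability and strict LMI feasibility, convergence to the infinite-horizon solution always has a finite certificate, given by Theorem 1(ii). With indefinite weights and one scalar multiplicative noise, no algorithm can determine whether that certificate will ever appear. This remains true for bounded Riccati orbits with uniformly positive definite effective control weights.

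Our construction uses many states and inputs, and we have not estimated their number. Whether convergence is decidable for a single input, or in small state dimension, is not settled here.
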